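\documentclass[a4paper,12pt]{article}

\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\re}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\MT}{\mathcal{M}_T(X)}
\newcommand{\MS}{\mathcal{M}_S(Y)}

\begin{document}

\title{Ergodic and Thermodynamic Games\\ via Equations of Odd Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $T$ and $S$ be continuous self-maps of compact metric spaces $X$ and $Y$. In an ergodic game, one player picks a $T$-invariant probability $\mu$, the other picks an $S$-invariant probability $\nu$, and player $i$ receives $\int A_i\,d\mu\,d\nu$. In a thermodynamic game, each player also receives the entropy of the measure that he picked. Souza proved that Nash equilibria exist for Lipschitz potentials $A_i$, assuming in the second case that the maps are full shifts and that the potentials satisfy a bound on mixed differences. We give one short proof of both theorems. It needs only continuity of the potentials and, in the second case, that entropy be finite and upper semicontinuous, as it is on full shifts. No fixed point theorem is used. Compactness reduces the problem to a statement about a matrix $M$, which follows by letting $d\to\infty$ in the system $(u_i-1)^d=1+(Mu)_i$. For odd $d\geq 3$ this system has a real solution, because a real matrix of odd size has a real eigenvalue.
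\end{abstract}

\section{Introduction}

In a non-cooperative game each player selects a strategy and is paid according to the selections of all the players. A Nash equilibrium is a choice of strategies from which nobody gains by deviating alone (see \cite{Na}). Souza \cite{So} introduced games whose strategies are the invariant probabilities $\mu$ and $\nu$ of two continuous maps $T:X\to X$ and $S:Y\to Y$ of compact metric spaces. Both of his models have payoffs of the form
\begin{equation}\label{payoffs}
\begin{cases}
\varphi_1(\mu,\nu)=\int_{X\times Y}A_1(x,y)\,d\mu(x)\,d\nu(y)+h_1(\mu),\\
\varphi_2(\mu,\nu)=\int_{X\times Y}A_2(x,y)\,d\mu(x)\,d\nu(y)+h_2(\nu).
\end{cases}
\end{equation}
The game is {\it ergodic} when $h_1=h_2=0$, and {\it thermodynamic} when $h_1$ and $h_2$ are the metric entropies.

The main result of \cite{So} is the existence of equilibria, and it comes in two parts. For ergodic games with Lipschitz potentials (Theorem 1 there), it is deduced from the Kakutani--Fan--Glicksberg theorem (see \cite{Gl}). For thermodynamic games on full shifts (Theorem 3 there), the potentials are also required to satisfy a bound on their mixed differences. That proof uses Wasserstein estimates, the Ruelle operator, uniqueness and continuous dependence of Gibbs measures, and the Schauder--Tychonoff theorem.

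We prove both parts together, for continuous potentials, in three steps. Division with remainder and linear algebra show that a certain system of odd degree has a real solution. Letting the degree grow, we obtain a symmetric equilibrium for an arbitrary square matrix. A finite open cover then takes us from matrices to invariant measures. The work formerly done by the fixed point theorems is done by the fact that a real polynomial of odd degree in one variable has a real root.

Several ingredients are classical. The covering argument is that of Nikaid\^o and Isoda \cite{NI}, who finish with Brouwer's theorem. It also underlies Fan's minimax inequality \cite{Fa}, from which our theorem \ref{main} can be deduced, so what we offer is the proof rather than the added generality. The statement about matrices (lemma \ref{matrix}) is due to Nash \cite{Na}. Its standard proof without fixed points is the pivoting argument of Lemke and Howson \cite{LH}, and McLennan and Tourky \cite{MT} built an elementary proof of Kakutani's theorem on that method. The statement about systems of odd degree (lemma \ref{odd}) is a very special case of a theorem of Behrend \cite{Be}, which is the basis of algebraic proofs of the Borsuk--Ulam theorem (see \cite{AP,GPV}). Our proof of that lemma ends with Derksen's argument for common eigenvectors \cite{De}. The step that is, to our knowledge, new is the use of the system \eqref{system} to pass directly from this special case to equilibria. We prove both lemmas in full, and none of the results named in this paragraph is assumed.

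Section \ref{sec:setting} fixes the setting. Section \ref{sec:ergodic} contains the existence proof, which settles ergodic games, and section \ref{sec:thermo} checks that it applies to thermodynamic games. Section \ref{sec:example} gives an example that relates the result to Brouwer's theorem, and compares our proof with the other routes.

\section{Invariant measures and games}\label{sec:setting}

Throughout, $X$ and $Y$ are non-empty compact metric spaces, and $T:X\to X$ and $S:Y\to Y$ are continuous. We write $\MT$ and $\MS$ for the sets of invariant Borel probabilities, with the weak-* topology, and we put
$$K=\MT\times\MS.$$
We need two standard facts about this set.

\begin{lemma}\label{standard}
The set $K$ is non-empty, compact and convex. If $A:X\times Y\to\re$ is continuous, then $(\mu,\nu)\mapsto\int A\,d\mu\,d\nu$ is continuous on $K$.
\end{lemma}

For the first assertion see \cite[Section 6.2]{Wa}; invariant measures arise as limit points of averages along an orbit. The second is clear when $A$ is a finite sum of products $a(x)b(y)$ of continuous functions. It follows in general because such sums are uniformly dense, by the Stone--Weierstrass theorem.

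\begin{definition}
A pair $(\mu,\nu)\in K$ is a Nash equilibrium if, for every $(\mu',\nu')\in K$,
$$\varphi_1(\mu',\nu)\leq\varphi_1(\mu,\nu)\quad\mbox{and}\quad\varphi_2(\mu,\nu')\leq\varphi_2(\mu,\nu).$$
\end{definition}

\section{Equations of odd degree and ergodic games}\label{sec:ergodic}

The case $h_1=h_2=0$ of the following statement contains \cite[Theorem 1]{So}.

\begin{theorem}\label{main}
Let $A_1,A_2:X\times Y\to\re$ be continuous, and let $h_1:\MT\to\re$ and $h_2:\MS\to\re$ be concave and upper semicontinuous. Then the game with payoffs \eqref{payoffs} has a Nash equilibrium.
\end{theorem}

The proof rests on two lemmas.

\begin{lemma}\label{odd}
Let $d$ be an odd positive integer, and let $g_1,\dots,g_n\in\re[t_1,\dots,t_n]$ have total degree less than $d$. Then the system $t_i^d=g_i(t)$, $1\leq i\leq n$, has a solution in $\re^n$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{odd}]
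Put $f_i=t_i^d-g_i$, and let $I$ be the ideal of $\re[t]=\re[t_1,\dots,t_n]$ generated by the $f_i$. For multi-indices $\alpha\in\{0,\dots,d-1\}^n$ and $\beta\in\{0,1,2,\dots\}^n$ we have
$$t^{\alpha}f^{\beta}=t^{\alpha+d\beta}+\mbox{terms of lower total degree}.$$
By division with remainder, every monomial occurs exactly once as $t^{\alpha+d\beta}$. The products $t^\alpha f^\beta$ are thus related to the monomials by a unitriangular matrix, and form a basis of $\re[t]$. Those with $\beta\neq0$ lie in $I$, and they span $I$, because $f_i$ times any basis element is one of them. Hence the algebra $Q=\re[t]/I$ has dimension $d^n$, which is odd.

Among the ideals of $Q$ whose dimension over $\re$ is odd, let $V$ be one of least dimension. Multiplication by $t_i$ on $V$ has a characteristic polynomial of odd degree, so it has a real eigenvalue $a_i$. The kernel and the image of multiplication by $t_i-a_i$ on $V$ are ideals of $Q$, and their dimensions add up to $\dim V$. The image is smaller than $V$, so its dimension is even. The kernel therefore has odd dimension, and is all of $V$.

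Thus each $t_i$ acts on $V$ as the scalar $a_i$, and each $f_i$ acts as the scalar $f_i(a_1,\dots,a_n)$. Since $f_i$ is zero in $Q$ and $V\neq0$, these last scalars vanish.
\end{proof}

\begin{lemma}\label{matrix}
For every real $n\times n$ matrix $M$ there is a probability vector $p$ such that $(Mp)_i=\max_j(Mp)_j$ whenever $p_i>0$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{matrix}]
Subtracting one constant from all the entries of $M$ does not affect the statement, so we may assume that they are all at most $-1$. For each odd $d\geq3$, lemma \ref{odd} in the unknowns $t_i=u_i-1$ gives a real solution $u^{(d)}$ of
\begin{equation}\label{system}
(u_i-1)^d=1+(Mu)_i,\qquad 1\leq i\leq n.
\end{equation}
The number $r=\max_i|u_i^{(d)}-1|$ satisfies $r^d\leq C\max(1,r)$, where $C\geq1$ depends only on $M$. Hence $r\leq C^{1/(d-1)}$, and as $d\to\infty$ a subsequence of $u^{(d)}$ converges to some $u\in[0,2]^n$. Taking real $d$-th roots in \eqref{system} and passing to the limit, we find
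$$
\begin{cases}
u_i=2 & \mbox{if } 1+(Mu)_i>0,\\
u_i=0 & \mbox{if } 1+(Mu)_i<0.
\end{cases}
$$
The first case cannot occur, since $u_i=2$ and $u\geq0$ give $(Mu)_i\leq-2$. So $(Mu)_i\leq-1$ for all $i$, with equality whenever $u_i>0$. In particular $u\neq0$, and we take $p=u/\sum_j u_j$.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
For $w=(\mu',\nu')$ and $z=(\mu,\nu)$ in $K$, put
$$\Phi(w,z)=\varphi_1(\mu',\nu)+\varphi_2(\mu,\nu').$$
This function is concave in $w$. It is affine and continuous in $z$, because $h_1$ and $h_2$ are evaluated only at $\mu'$ and $\nu'$. Also, $z\mapsto\Phi(z,z)$ is upper semicontinuous, by lemma \ref{standard} and the hypothesis on the $h_i$. Consequently the sets
$$U_w=\{z\in K:\Phi(w,z)>\Phi(z,z)\}$$
are open. If $z$ is not an equilibrium, then $z\in U_w$, where $w$ results from $z$ by a profitable deviation of one player.

Suppose that there is no equilibrium. By compactness, $K=U_{w_1}\cup\dots\cup U_{w_n}$ for some $w_1,\dots,w_n\in K$. Apply lemma \ref{matrix} to the matrix $M_{ij}=\Phi(w_i,w_j)$, and let $z=\sum_jp_jw_j\in K$. Then $\Phi(w_i,z)=(Mp)_i$, and concavity gives
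$$\Phi(z,z)\geq\sum_ip_i\Phi(w_i,z)=\sum_ip_i(Mp)_i=\max_j(Mp)_j=\max_j\Phi(w_j,z).$$
So $z$ lies in none of the sets $U_{w_j}$, a contradiction.
\end{proof}

\noindent{\bf Remark.} The same proof works for $N\geq2$ players. For $z=\sum_jp_jw_j$, the quantity $\Phi(w_i,z)$ is then given by a homogeneous polynomial $P_i(p)$ of degree $N-1$, which replaces $(Mp)_i$. Subtracting a common multiple of $(\sum_ju_j)^{N-1}$, we may assume that $P_i(u)\leq-(\sum_ju_j)^{N-1}$ for $u\geq0$. We then take odd $d\geq N$ in \eqref{system}, and the bound becomes $r\leq C^{1/(d-N+1)}$.

\section{Entropy and thermodynamic games}\label{sec:thermo}

Now let $h_1$ and $h_2$ be the metric entropy $h$. The next statement contains \cite[Theorem 3]{So}, and drops both the Lipschitz hypothesis and the bound on mixed differences.

\begin{theorem}\label{thermo}
Let $T$ and $S$ be the shift on $X=Y=\{1,\dots,m\}^{\nat}$, and let $A_1$ and $A_2$ be continuous. Then the thermodynamic game has a Nash equilibrium.
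\end{theorem}

\begin{proof}[Proof of theorem \ref{thermo}]
The entropy of a shift-invariant probability is given by the standard formula (see \cite[Chapter 4]{Wa})
$$h(\mu)=\inf_{k\geq1}\ \frac1k\sum_{Z}-\mu(Z)\log\mu(Z),$$
where $Z$ runs over the cylinders of length $k$. Cylinders are open and closed, and $-s\log s$ is continuous, concave and non-negative on $[0,1]$. So $h$ is an infimum of non-negative continuous concave functions of $\mu$. It is therefore finite, concave and upper semicontinuous, and theorem \ref{main} applies.
\end{proof}

\noindent{\bf Remark.} Entropy is affine for every continuous map of a compact metric space \cite[Theorem 8.1]{Wa}. So the conclusion holds whenever the entropy functions of $T$ and $S$ are finite and upper semicontinuous. This is the case for positively expansive maps (see \cite[Section 9.2]{VO}), and in particular for the expanding maps mentioned in \cite[Section 4]{So}, whether or not they are mixing.

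\section{Fixed points and an imitation game}\label{sec:example}

The following folklore example, a continuous analogue of the imitation games of \cite{MT}, explains why we did not quote Brouwer's theorem. Let $X=Y$ be a closed Euclidean ball, let $T$ and $S$ be the identity, and let $f:X\to X$ be continuous. Consider the ergodic game with
$$A_1(x,y)=-|x-y|^2,\qquad A_2(x,y)=-|y-f(x)|^2.$$
Let $(\mu,\nu)$ be an equilibrium, and let $b$ be the barycenter of $\nu$. The only best response to $\nu$ is $\mu=\delta_b$, and the only best response to $\delta_b$ is $\nu=\delta_{f(b)}$. Hence $f(b)=b$. The potentials are Lipschitz when $f$ is, and Lipschitz self-maps of the ball are uniformly dense among the continuous ones. So even \cite[Theorem 1]{So} yields Brouwer's theorem in a few lines.

A proof that quotes the theorems of Brouwer, Kakutani or Fan thus leaves its essential step in the quotation, and the fair comparison is between complete arguments. The route of \cite{NI} must be completed by a proof of Brouwer's theorem, for instance through fine triangulations and Sperner's lemma. The route of \cite{LH,MT} must put the matrix in general position, describe the vertices and edges of an associated polytope, follow a path along them, and then return to the degenerate case. The algebraic route of \cite{AP,GPV} treats arbitrary systems of forms of odd degree, and reaches Brouwer's theorem through polynomial approximation and the Borsuk--Ulam theorem.

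Lemmas \ref{odd} and \ref{matrix} take the place of any one of these developments. The saving comes from the shape of \eqref{system}. Its leading terms are pure powers that do not depend on $M$, so the dimension $d^n$ can be read off at once for every matrix, and there is no degenerate case. The same powers then produce the equilibrium inequalities in the limit.

\begin{thebibliography}{99}

\bibitem{AP} J. K. Arason and A. Pfister, Quadratische Formen \"uber affinen Algebren und ein algebraischer Beweis des Satzes von Borsuk--Ulam, {\it J. Reine Angew. Math.} 331 (1982), 181--184.

\bibitem{Be} F. Behrend, \"Uber Systeme reeller algebraischer Gleichungen, {\it Compositio Math.} 7 (1940), 1--19.

\bibitem{De} H. Derksen, The fundamental theorem of algebra and linear algebra, {\it Amer. Math. Monthly} 110 (2003), 620--623.

\bibitem{Fa} K. Fan, A minimax inequality and applications, in {\it Inequalities III}, Academic Press, 1972, 103--113.

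\bibitem{Gl} I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, {\it Proc. Amer. Math. Soc.} 3 (1952), 170--174.

\bibitem{GPV} K. Goel, D. P. Patil and J. Verma, Nullstellens\"atze and applications, arXiv:1809.02818.

\bibitem{LH} C. E. Lemke and J. T. Howson, Equilibrium points of bimatrix games, {\it J. Soc. Indust. Appl. Math.} 12 (1964), 413--423.

\bibitem{MT} A. McLennan and R. Tourky, From imitation games to Kakutani, preprint, 2005.

\bibitem{Na} J. Nash, Non-cooperative games, {\it Ann. of Math.} 54 (1951), 286--295.

\bibitem{NI} H. Nikaid\^o and K. Isoda, Note on non-cooperative convex games, {\it Pacific J. Math.} 5 (1955), 807--815.

\bibitem{So} R. R. Souza, Ergodic and thermodynamic games, arXiv:1411.1092.

\bibitem{VO} M. Viana and K. Oliveira, {\it Foundations of Ergodic Theory}, Cambridge University Press, 2016.

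\bibitem{Wa} P. Walters, {\it An Introduction to Ergodic Theory}, Springer, 1982.

\end{thebibliography}

\end{document}
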